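\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HL}{\mathcal{H}^L}
\newcommand{\Rad}{\mathcal{R}_{\mathcal{S}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mW}{\bm{W}}

\title{A Short Proof of the Generalization Error Bound\\
for Unfolded Iterative Recovery Algorithms}
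\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schnoor, Behboodi and Rauhut bounded the generalization error of networks
obtained by unfolding iterative soft thresholding, allowing arbitrary weight
sharing as well as learned stepsizes and thresholds. We derive their estimate
of the Rademacher complexity from two elementary lemmas, both proved in full.
One is a single recursion over the layers. The other combines a volume
comparison with Bernoulli's inequality and ends in the series
$1+\frac12+\frac14+\cdots$. Dudley's inequality, the covering lemma for
product spaces and the estimate of the entropy integral are no longer needed,
and the resulting bound is slightly sharper. We also correct three slips in
the original statement and show by examples that it fails without the
corrections.
\end{abstract}

\section{Introduction}

A fixed number of steps of the iterative soft thresholding algorithm (ISTA)
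\cite{DDD} forms a neural network, whose matrices, stepsizes and thresholds
can be fitted to data \cite{GL}. One would like to know how many training
signals such a decoder needs in order to perform equally well on new signals.
Schnoor, Behboodi and Rauhut \cite[Theorem 3.1]{SBR} gave an answer for a wide
family of these networks. With $K$ weights, $L\ge2$ layers and $m$ samples,
and under the usual stepsize condition for ISTA, their bound on the
generalization error has order $\sqrt{(K+L)\log(L)/m}$.

Their proof first establishes Lipschitz continuity in the parameters, through
an output bound, an auxiliary lemma, a perturbation theorem and a corollary.
It then covers three parameter sets separately, merges the covers, invokes
Dudley's inequality and estimates the resulting integrals.

In this paper we give a proof of about two pages. We keep the general plan of
passing from Lipschitz continuity to finite nets, and simplify both halves.
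For the first half, we write a layer as a gradient step and compare two layers
at the \emph{same} input, after which the Lipschitz constants can be read off
from one line. For the second half, we observe that the metric entropy at a
\emph{single} scale controls all finer scales: by Bernoulli's inequality,
dividing the mesh by four multiplies the entropy bound by at most four. The
cost of a refinement is the mesh times the square root of the entropy, so it
halves at each step. The whole class therefore costs only twice as much as its
coarsest net.

Our bound on the Rademacher complexity quotes no result from the theory of
stochastic processes. To pass from complexity to risk we cite the same two
general inequalities as \cite{SBR}. One of them, the vector contraction
inequality, can also be dropped if one only wants the final explicit risk
bound (Remark~\ref{rem:direct}).

Section~\ref{sec:setup} describes the networks and earlier work.
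Section~\ref{sec:main} states the theorem and compares it with the wording in
\cite{SBR}. Section~\ref{sec:rad} contains the probabilistic lemma, and
Section~\ref{sec:proofs} the Lipschitz estimate and the proof of the theorem.

\section{Unfolded Iterative Algorithms}\label{sec:setup}

\subsection{Motivation: ISTA as a network}

Suppose that a signal $\vx$ is sparse in a dictionary $\bm\Phi$ and is
observed through $\vy=\bm A\vx$. With $B=\bm A\bm\Phi$, ISTA approximates the
coefficients of $\vx$ by iterating
\[
\vz\mapsto S_{\tau\lambda}\bigl[\vz+\tau B^\top(\vy-B\vz)\bigr],
\qquad S_a(x)=\operatorname{sign}(x)\max\{|x|-a,0\},
\]
where $S_a$ acts on each entry. Multiplying the last iterate by $\bm\Phi$
gives the reconstruction. Since $S_a(x)$ is the median of $x-a$, $0$ and
$x+a$, we have
\begin{equation}\label{eq:soft}
|S_a(x)-S_{a'}(x')|\le|x-x'|+|a-a'|,\qquad a,a'\ge0.
\end{equation}

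\subsection{The general setup}

The model of \cite{SBR} lets $B$, $\tau$ and $\lambda$ depend on the layer.
The weights $\mW=(\vw^{(1)},\dots,\vw^{(J)})$ range over a product $\cW$ of
bounded sets $\cW^{(j)}\subset\R^{k_j}$, where $\R^{k_j}$ carries an arbitrary
norm $\|\cdot\|^{(j)}$. We put
\[
K=k_1+\dots+k_J,\qquad
\|\mW\|_{\mathcal X}=\max_j\|\vw^{(j)}\|^{(j)},\qquad
W_\infty=\sup_{\mW\in\cW}\|\mW\|_{\mathcal X}.
\]
The stepsizes $\bm\tau$ and thresholds $\bm\lambda$ range over sets
$\mathcal T,\Lambda\subset\R_{>0}^L$ that lie in $\ell_\infty$-balls of radii
$r_1,r_2\ge0$, respectively, with arbitrary centers. We write
$\theta=(\mW,\bm\tau,\bm\lambda)$ and
$\Theta=\cW\times\mathcal T\times\Lambda$.

Fix widths $n_0,\dots,n_{L+1}$. Each $l\le L+1$ is assigned a block $j(l)$ of
weights and a matrix $B_l=B_l(\vw^{(j(l))})$, of size $n\times n_{l-1}$ for
$l\le L$ and of size $n_{L+1}\times n_L$ for $l=L+1$. The assignment
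$l\mapsto j(l)$ is arbitrary and encodes the weight sharing. The map
$B_l(\cdot)$ is Lipschitz from $\|\cdot\|^{(j(l))}$ to the spectral norm, with
constant $D_l>0$. On input $\vy\in\R^n$ the network starts from
$\vz_0=\mathbf0$ and computes
\begin{equation}\label{eq:net}
\vz_l=f_l(\vz_{l-1},\vy)
:=P_lS_{\tau_l\lambda_l}\bigl[\vz_{l-1}+\tau_lB_l^\top(\vy-B_l\vz_{l-1})\bigr],
\qquad h_\theta(\vy)=\sigma(B_{L+1}\vz_L).
\end{equation}
The maps $P_l:\R^{n_{l-1}}\to\R^{n_l}$ and
$\sigma:\R^{n_{L+1}}\to\R^{n_{L+1}}$ are fixed, $1$-Lipschitz in the Euclidean
norm and zero at the origin. Moreover $\|\sigma(\cdot)\|_2\le\Bout$ for some
$\Bout>0$.

\subsection{Hypothesis class and loss function}

Let $\HL=\{h_\theta:\theta\in\Theta\}$ and
$\ell(h,\vx,\vy)=\|h(\vy)-\vx\|_2$. The sample
$\mathcal S=((\vx_i,\vy_i))_{i=1}^m$ is drawn i.i.d.\ from a distribution
$\mathcal D$. The true and the empirical risk are
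\[
\mathcal L(h)=\E_{(\vx,\vy)\sim\mathcal D}\,\ell(h,\vx,\vy),\qquad
\hat{\mathcal L}(h)=\frac1m\sum_{i=1}^m\ell(h,\vx_i,\vy_i).
\]

\subsection{Related Work}

The theorem and the Lipschitz constants below are due to \cite{SBR}, which
extends the analysis of a single orthogonal dictionary in \cite{BRS}. The
route through perturbation bounds, covering numbers and Dudley's inequality
has since been applied to other unfolded algorithms \cite{KP,LRC,AB}, and it
is the one described in the recent survey \cite{CMR}. Bounds of a different
form, based on global and local Rademacher complexities, are given in
\cite{SARE}.

The individual devices in our proof are classical. Bounding entropy through a
Lipschitz parameterization appears in \cite{BBM}. Long and Sedghi \cite{LS}
do this for convolutional networks, changing one layer at a time and working
directly with the loss class, as we do in Remark~\ref{rem:direct}. Lyons, Raj
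and Cheney \cite{LRC} base their analysis on a Lipschitz condition for one
update. The successive refinement of nets in Lemma~\ref{lem:width} is
chaining, the idea of Kolmogorov and Dudley \cite{Dudley}, in its most basic
form. Versions with sums instead of integrals can be found in
\cite[Section 27.2]{SSBD}, and a direct packing argument for scalar
Lipschitz-parameterized classes in \cite[Lemma E.13]{STORM}. Our contribution
is the reduction to one scale and one geometric series. It treats parameter
blocks of very different sizes without case distinctions, and it is accurate
enough to reach the numerical constants stated in \cite{SBR}.

\subsection{Notation}

The spectral and Frobenius norms are $\|\cdot\|_{2\to2}$ and $\|\cdot\|_F$.
The matrix $\mY$ has columns $\vy_1,\dots,\vy_m$, and maps defined on vectors
act on matrices column by column. For a nonempty bounded set
$\cM\subset\R^p$ let
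\[
\omega(\cM)=\E\sup_{\vv\in\cM}\langle\bm\varepsilon,\vv\rangle ,
\]
where $\bm\varepsilon$ has independent entries uniform on $\{\pm1\}$. Viewing
matrices as vectors, the empirical Rademacher complexities of the networks and
of their losses are
\[
\Rad(\HL)=\tfrac1m\,\omega\bigl(\{h(\mY):h\in\HL\}\bigr),\qquad
\Rad(\ell\circ\HL)
=\tfrac1m\,\omega\bigl(\{(\ell(h,\vx_i,\vy_i))_{i=1}^m:h\in\HL\}\bigr).
\]

\section{Main Result}\label{sec:main}

\subsection{Bounding the Generalization Error}

With all suprema taken over $\theta\in\Theta$, let
$\tau_\infty=\sup\|\bm\tau\|_\infty$,
$\lambda_\infty=\sup\|\bm\lambda\|_\infty$ and
\[
\alpha=\max_{l\le L}\,\sup\|\bm I-\tau_lB_l^\top B_l\|_{2\to2},\qquad
B_\infty=\max_{l\le L+1}\sup\|B_l\|_{2\to2},\qquad
b=\sup\|B_{L+1}\|_{2\to2}\le B_\infty .
\]
Let $D_\infty=\max_{l\le L+1}D_l$ and $n_\infty=\max\{n_0,\dots,n_{L-1}\}$.
With $\alpha^0=1$ and $Z_0=0$, define
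\begin{align*}
Z_l&=\tau_\infty B_\infty\sum_{k=0}^{l-1}\alpha^k, &
K_L&=\sum_{l=1}^L\alpha^{L-l}\,\tau_\infty\|\mY\|_F(1+2B_\infty Z_{l-1}),\\
O_L&=\sum_{l=1}^L\alpha^{L-l}\,\tau_\infty\sqrt{n_\infty m}, &
M_L&=\sum_{l=1}^L\alpha^{L-l}\bigl(\lambda_\infty\sqrt{n_\infty m}
      +B_\infty\|\mY\|_F(1+B_\infty Z_{l-1})\bigr),
\end{align*}
and $Q_L=(B_\infty K_L+\|\mY\|_FZ_L)D_\infty$. These quantities enter the
bound through
\[
t_W=\frac{16\,W_\infty Q_L}{\sqrt m\,\Bout},\qquad
t_\tau=\frac{8\,b\,r_1M_L}{\sqrt m\,\Bout},\qquad
t_\lambda=\frac{8\,b\,r_2O_L}{\sqrt m\,\Bout}.
\]
Finally, let $\Psi(t)=\sqrt{(1+t)\log(1+t)-t\log t}$ for $t>0$, let
$\Psi(0)=0$, and put
\begin{equation}\label{eq:Gamma}
\Gamma=K\log\bigl(1+\tfrac52t_W\bigr)+L\log\bigl(1+\tfrac52t_\tau\bigr)
+L\log\bigl(1+\tfrac52t_\lambda\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\|\vx\|_2\le\Bin$ almost surely, and let $\delta\in(0,1)$. Then,
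outside an event of probability at most $\delta$, all $h\in\HL$ satisfy
\begin{equation}\label{eq:risk}
\mathcal L(h)\le\hat{\mathcal L}(h)+2\sqrt2\,\Rad(\HL)
+4(\Bin+\Bout)\sqrt{\frac{2\log(4/\delta)}m}.
\end{equation}
Moreover, for every sample,
\begin{equation}\label{eq:rad}
\Rad(\HL)\le2\sqrt2\,\Bout\sqrt{\frac\Gamma m}
\le2\sqrt2\,\Bout\left[\sqrt{\frac Km}\,\Psi(t_W)
+\sqrt{\frac Lm}\,\Psi(t_\tau)+\sqrt{\frac Lm}\,\Psi(t_\lambda)\right].
\end{equation}
\end{theorem}

\begin{remark}\label{rem:slips}
Inequality \eqref{eq:risk} and the outer inequality in \eqref{eq:rad} form
\cite[Theorem 3.1]{SBR}. The middle term in \eqref{eq:rad} is a small
improvement. In three places the statement printed in \cite{SBR} disagrees
with what its proof uses or derives, and we have followed the proof.
\begin{enumerate}
\item[(a)] The printed assumption is $\|\vy\|_2\le\Bin$, but the bound on the
loss in \cite[Section 4.1]{SBR} uses $\|\vx\|_2\le\Bin$.
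\item[(b)] The factor $b$ in $t_\tau$ and $t_\lambda$ is missing. It occurs,
as $B_\infty$, in the proof of \cite[Corollary 5.1]{SBR}, and is then dropped
from these two terms.
\item[(c)] The printed sum in $Z_l$ runs over $1\le k\le l$, whereas the proof
of \cite[Theorem 5.1]{SBR} yields $0\le k\le l-1$.
\end{enumerate}
Section~\ref{sec:examples} shows that the theorem becomes false if any of
these corrections is undone. If $b\le1\le\alpha$, then \eqref{eq:rad} implies
the complexity bound exactly as printed, because $\Psi$ is increasing. This
covers compressive sensing with an orthogonal dictionary, where $b=1$ and the
nontrivial kernel of $\bm A\bm\Phi$ forces $\alpha\ge1$. Our $n_\infty$ is the
least number with $n_{l-1}\le n_\infty$ for all $l\le L$, which is the
property required in the proof in \cite{SBR}.
\end{remark}

The corrections do not affect the dependence on the depth.

\begin{corollary}
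If $\tau_\infty B_\infty^2\le1$ and $\|\vy_i\|_2\le\Bin$ for all $i$, then
\begin{gather*}
t_W\le16L(L+1)\tau_\infty B_\infty W_\infty D_\infty\frac{\Bin}{\Bout},\qquad
t_\lambda\le\frac{8br_2L\tau_\infty\sqrt{n_\infty}}{\Bout},\\
t_\tau\le\frac{4br_1L\bigl(2\lambda_\infty\sqrt{n_\infty}
+(L+1)B_\infty\Bin\bigr)}{\Bout}.
\end{gather*}
In particular, $\Rad(\HL)\lesssim\sqrt{(K+L)\log(L+1)/m}$ when the other
quantities in these bounds are held fixed.
\end{corollary}

\begin{proof}
The assumptions give $\alpha\le1$, $Z_l\le l\tau_\infty B_\infty$,
$B_\infty Z_{l-1}\le l-1$ and $\|\mY\|_F\le\sqrt m\Bin$. Insert these into the
definitions and use $\sum_{l\le L}(2l-1)=L^2$ and $\sum_{l\le L}l=L(L+1)/2$.
\end{proof}

\subsection{Examples}\label{sec:examples}

The following examples justify Remark~\ref{rem:slips} and play no role in the
proof. In each of them $m=1$, all widths and $n$ equal one, the $P_l$ are the
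identity, and $\sigma$ is the projection onto $[-1,1]$, so that $\Bout=1$. We
take $\cW=\{0\}\subset\R$. Then the $B_l$ are constants, $t_W=0$, and
$\Rad(\HL)=\frac12(\sup_hh(y)-\inf_hh(y))$. The parameter $s\ge2$ tends to
infinity, and we use that $\Psi(t)\to0$ as $t\to0$.

\paragraph{(a) The signals must be bounded.}
Let $y=0$ and let $x$ be uniform on $\{0,s\}$. Every network outputs zero, so
$\Rad(\HL)=0$ and $\mathcal L(h)=s/2$, while $\hat{\mathcal L}(h)=0$ with
probability $1/2$. If $\Bin=1$ only had to bound $y$, then \eqref{eq:risk}
would fail for $\delta=1/4$ and large $s$.

\paragraph{(b) The norm of the last matrix must appear.}
Let $L=1$, $B_1=B_2=s$ and $y=2/s$, so that
$h(y)=\sigma(s\tau_1(2-\lambda_1))$ for $\lambda_1\le2$. The choice
$\mathcal T=\{1\}$, $\Lambda=[2-1/s,2]$ gives $r_1=0$ and $r_2O_1=1/(2s)$. The
choice $\mathcal T=(0,1/s]$, $\Lambda=\{1\}$ gives $r_2=0$ and
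$r_1M_1=3/(2s)$. In both cases $\Rad(\HL)=1/2$, but without the factor $b=s$
the right-hand side of \eqref{eq:rad} would tend to zero.

\paragraph{(c) The sum in $Z_l$ must start at zero.}
Let $L=2$, $B_1=B_3=1$, $B_2=s$ and $y=s^2+1$. Fix $\bm\lambda=(1,sy)$ and
$\tau_1=1$, and let $\tau_2$ range over $[s^{-2}-s^{-4},s^{-2}]$. Then
$z_1=s^2$, and $h(y)=(1-\tau_2s^2)s^2$ ranges over $[0,1]$, so
$\Rad(\HL)=1/2$. Here $b=1$, $\alpha=s^{-2}$, $r_1=s^{-4}/2$ and $r_2=0$. The
printed value $Z_1=\tau_\infty B_\infty\alpha=1/s$ would give
$M_2=sy(3+2s^{-2})$, and hence $t_\tau\to0$.

\section{Rademacher Complexity and a Geometric Series}\label{sec:rad}

\subsection{The Rademacher Complexity}

We quote two general facts. Neither is used in the proof of \eqref{eq:rad}.

\begin{theorem}[{\cite[Theorem 26.5]{SSBD}}]\label{thm:ssbd}
Let $\mathcal H$ be a hypothesis class and $\ell$ a loss with $|\ell|\le c$.
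With probability at least $1-\delta$ over an i.i.d.\ sample of size $m$, all
$h\in\mathcal H$ satisfy
\[
\mathcal L(h)\le\hat{\mathcal L}(h)+2\Rad(\ell\circ\mathcal H)
+4c\sqrt{2\log(4/\delta)/m}.
\]
\end{theorem}

\begin{lemma}[{\cite[Corollary 4]{Maurer}}]\label{lem:maurer}
Let $\mathcal H$ be a class of $\R^N$-valued functions and let
$\varphi_1,\dots,\varphi_m:\R^N\to\R$ be $1$-Lipschitz in the Euclidean norm.
Then, for independent uniform signs $\varepsilon_i$ and $\varepsilon_{ik}$,
\[
\E\sup_{h\in\mathcal H}\sum_i\varepsilon_i\varphi_i(h(\vy_i))
\le\sqrt2\,\E\sup_{h\in\mathcal H}\sum_{i,k}\varepsilon_{ik}h_k(\vy_i).
\]
\end{lemma}

\subsection{Bounding the Rademacher Complexity via a Geometric Series}

We only need Massart's bound \cite{Massart} for a finite set $\mathcal A$ of
vectors of Euclidean norm at most $r$,
\begin{equation}\label{eq:finite}
\omega(\mathcal A)\le r\sqrt{2\log|\mathcal A|}.
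\end{equation}
To see it, note that
$e^{s\omega(\mathcal A)}\le\sum_{\vv\in\mathcal A}\prod_i\cosh(sv_i)
\le|\mathcal A|e^{s^2r^2/2}$ by Jensen's inequality, take logarithms and
optimize over $s>0$.

\begin{lemma}\label{lem:width}
Let $\Theta$ be a nonempty subset of a finite product of balls, where the
$i$-th ball has radius $\rho_i\ge0$ in a normed space
$(\R^{d_i},\|\cdot\|_{(i)})$. Let $R>0$, and let $F:\Theta\to\R^p$ satisfy
\[
\|F(\theta)\|_2\le R,\qquad
\|F(\theta)-F(\theta')\|_2\le\max_i\|\theta_i-\theta_i'\|_{(i)}
\qquad\text{for all }\theta,\theta'\in\Theta.
\]
Then $\omega(F(\Theta))\le2R\sqrt{2\Gamma}$, where
$\Gamma=\sum_id_i\log(1+8\rho_i/R)$.
\end{lemma}

\begin{proof}
Put $\cM=F(\Theta)$ and $\eta_k=4^{-k}R$. For $k\ge1$, let $\cM_k\subset\cM$
have pairwise distances greater than $\eta_k$. Pick one preimage of each of
its points and center a product of balls of radius $\eta_k/2$ there. These
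products are disjoint by the Lipschitz condition, and they lie in a product of
balls of radii $\rho_i+\eta_k/2$. Comparing volumes and applying Bernoulli's
inequality $1+Nx\le(1+x)^N$ with $N=4^{k-1}$ gives
\begin{equation}\label{eq:count}
\log|\cM_k|\le\sum_id_i\log\Bigl(1+4^{k-1}\,\frac{8\rho_i}R\Bigr)
\le4^{k-1}\Gamma .
\end{equation}
Now choose each $\cM_k$ of maximal cardinality, and let $\cM_0=\{\mathbf0\}$.
Then, for all $k\ge0$, every point of $\cM$ is within distance $\eta_k$ of
$\cM_k$. In particular, for $k\ge1$ we can write each point of $\cM_k$ as a
point of $\cM_{k-1}$ plus a remainder of norm at most $\eta_{k-1}$. There are
at most $|\cM_k|$ remainders, so \eqref{eq:finite} and \eqref{eq:count} yield
\[
\omega(\cM_k)-\omega(\cM_{k-1})\le4^{1-k}R\sqrt{2\cdot4^{k-1}\Gamma}
=2^{1-k}R\sqrt{2\Gamma}.
\]
Since $\omega(\cM_0)=0$, summation gives $\omega(\cM_k)\le2R\sqrt{2\Gamma}$.
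Finally, $\omega(\cM)\le\omega(\cM_k)+\sqrt p\,\eta_k$ by the Cauchy--Schwarz
inequality, and we let $k\to\infty$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Dependence on the parameters}

\begin{lemma}\label{lem:lip}
For $\theta,\theta'\in\Theta$ put $\Delta_W=\|\mW-\mW'\|_{\mathcal X}$,
$\Delta_\tau=\|\bm\tau-\bm\tau'\|_\infty$ and
$\Delta_\lambda=\|\bm\lambda-\bm\lambda'\|_\infty$. Then
\[
\|h_\theta(\mY)-h_{\theta'}(\mY)\|_F
\le Q_L\Delta_W+bM_L\Delta_\tau+bO_L\Delta_\lambda .
\]
\end{lemma}

\begin{proof}
Primes mark the objects belonging to $\theta'$, and we suppress the argument
$\mY$ of the layers. Let $\mU_0=\mathbf0$ and $\mU_l=f_l(\mU_{l-1})$. By
\eqref{eq:net}, every layer is $\alpha$-Lipschitz in the Frobenius norm and
satisfies $\|f_l(\mathbf0)\|_F\le\tau_\infty B_\infty\|\mY\|_F$. Hence
$\|\mU_l\|_F\le Z_l\|\mY\|_F$ by induction, and
\begin{equation}\label{eq:rec}
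\|\mU_l-\mU_l'\|_F\le\alpha\|\mU_{l-1}-\mU_{l-1}'\|_F+e_l,\qquad
e_l:=\|f_l(\mU_{l-1})-f_l'(\mU_{l-1})\|_F .
\end{equation}
At the common input $\mU=\mU_{l-1}$, the two layers step in the directions
$\mG=B_l^\top(\mY-B_l\mU)$ and $\mG'=(B_l')^\top(\mY-B_l'\mU)$. Since
$\mG-\mG'=(B_l-B_l')^\top(\mY-B_l\mU)+(B_l')^\top(B_l'-B_l)\mU$, we have
\[
\|\mG\|_F\le B_\infty\|\mY\|_F(1+B_\infty Z_{l-1}),\qquad
\|\mG-\mG'\|_F\le\|\mY\|_F(1+2B_\infty Z_{l-1})D_\infty\Delta_W .
\]
The matrices being thresholded have at most $n_\infty m$ entries, so
\eqref{eq:soft} gives
\begin{align*}
e_l&\le\|\tau_l\mG-\tau_l'\mG'\|_F
      +\sqrt{n_\infty m}\,|\tau_l\lambda_l-\tau_l'\lambda_l'|\\
&\le\tau_\infty\|\mG-\mG'\|_F
 +\bigl(\lambda_\infty\sqrt{n_\infty m}+\|\mG\|_F\bigr)\Delta_\tau
 +\tau_\infty\sqrt{n_\infty m}\,\Delta_\lambda .
\end{align*}
These three terms produce the summands of $K_L$, $M_L$ and $O_L$. Thus
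\eqref{eq:rec} yields
\[
\|\mU_L-\mU_L'\|_F\le\sum_{l=1}^L\alpha^{L-l}e_l
\le K_LD_\infty\Delta_W+M_L\Delta_\tau+O_L\Delta_\lambda .
\]
The claim now follows from $b\le B_\infty$ and
\[
\|h_\theta(\mY)-h_{\theta'}(\mY)\|_F\le\|B_{L+1}\mU_L-B_{L+1}'\mU_L'\|_F
\le Z_L\|\mY\|_FD_\infty\Delta_W+b\,\|\mU_L-\mU_L'\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss is at most $\Bin+\Bout$. Hence \eqref{eq:risk} follows from
Theorem~\ref{thm:ssbd} and Lemma~\ref{lem:maurer}, applied with
$\varphi_i(\vv)=\|\vv-\vx_i\|_2$.

We turn to the first inequality in \eqref{eq:rad}. If $b=0$ or
$\mY=\mathbf0$, all outputs vanish and it is trivial. Otherwise $Q_L$, $bM_L$
and $bO_L$ are positive, and we equip the three parameter spaces with the
norms
\[
5Q_L\|\cdot\|_{\mathcal X},\qquad
\tfrac52bM_L\|\cdot\|_\infty,\qquad
\tfrac52bO_L\|\cdot\|_\infty .
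\]
As $\frac15+\frac25+\frac25=1$, any three numbers satisfy
$a_1+a_2+a_3\le\max\{5a_1,\frac52a_2,\frac52a_3\}$. By Lemma~\ref{lem:lip},
the map $F(\theta)=h_\theta(\mY)$ therefore meets the assumptions of
Lemma~\ref{lem:width} with
\[
R=\sqrt m\,\Bout,\qquad (d_1,d_2,d_3)=(K,L,L),\qquad
(\rho_1,\rho_2,\rho_3)
=\bigl(5W_\infty Q_L,\ \tfrac52br_1M_L,\ \tfrac52br_2O_L\bigr).
\]
The ratios $8\rho_i/R$ equal $\frac52t_W$, $\frac52t_\tau$ and
$\frac52t_\lambda$, so the number $\Gamma$ in that lemma is the one in
\eqref{eq:Gamma}. Dividing its conclusion by $m$ gives the first inequality.

It remains to compare with $\Psi$. For $t\ge0$ the function
$s\mapsto\log(1+te^s)$ is convex, and $\int_0^1\log(1/u)\,du=1$. By Jensen's
inequality,
\[
\Psi(t)^2=\int_0^1\log\Bigl(1+\frac tu\Bigr)\,du\ge\log(1+et)
\ge\log\bigl(1+\tfrac52t\bigr).
\]
Subadditivity of the square root now gives the second inequality in
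\eqref{eq:rad}.
\end{proof}

\begin{remark}\label{rem:direct}
Lemma~\ref{lem:maurer} is needed only because \eqref{eq:risk} is phrased in
terms of $\Rad(\HL)$. For an explicit risk bound one may instead apply
Lemma~\ref{lem:width} to
\[
F(\theta)=\bigl(\|h_\theta(\vy_i)-\vx_i\|_2-\|\vx_i\|_2\bigr)_{i=1}^m .
\]
By the triangle inequality, the norm and the increments of this map are at
most those of $\theta\mapsto h_\theta(\mY)$. Since $\omega$ is translation
invariant, we obtain $\Rad(\ell\circ\HL)\le2\sqrt2\,\Bout\sqrt{\Gamma/m}$.
Theorem~\ref{thm:ssbd} alone then shows that, with probability at least
$1-\delta$, all $h\in\HL$ satisfy
\[
\mathcal L(h)\le\hat{\mathcal L}(h)+4\sqrt2\,\Bout\sqrt{\frac\Gamma m}
+4(\Bin+\Bout)\sqrt{\frac{2\log(4/\delta)}m}.
\]
The complexity term here is smaller by a factor $\sqrt2$ than the one obtained
by combining \eqref{eq:risk} with the first inequality in \eqref{eq:rad}.
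\end{remark}

\end{document}
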